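# Optimal Algorithms for Differentially Private Online Learning over Arbitrary Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the price of pure differential privacy in stochastic online learning with full information, for every combinatorial action set and every finite metric action space. The price is the smallest possible coefficient of $1/\epsilon$ in a regret bound valid for all horizons. For $K$ unrelated actions, it is known to be $\Theta(\log K)$. For an arbitrary set $\mathcal A\subseteq\{0,1\}^K$ with linear rewards, we show that it is $\Theta(w(\mathcal A)^2)$, where $w(\mathcal A)$ is the Gaussian width and the constants are universal. Our algorithm reports a noisy maximum under a specially shaped log-concave noise, and it accesses $\mathcal A$ only through linear optimization. When the reward coordinates are independent, its regret is $O(w(\mathcal A)^2/\min\{\Delta_{\min},\epsilon\})$, where $\Delta_{\min}$ is the smallest suboptimality gap. We also show that $\Theta(w(\mathcal A)^2/\epsilon)$ is the optimal error of offline private optimization over every such set. For Lipschitz rewards on a finite metric space $(\mathcal A,d)$, the price is $\Theta(\gamma_2(\mathcal A,\sqrt d)^2)$, where $\gamma_2$ is Talagrand's functional.

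## 1 Introduction

In stochastic online learning with full information, a learner repeatedly chooses an action and then sees the rewards of all actions, drawn from a fixed unknown distribution. Each round often corresponds to one person. For example, a service may choose a bundle of items or an assignment of resources, and then learn how the current customer values each component. Later choices depend on these values and can reveal them. Differential privacy limits this leakage by requiring that no single round changes the law of the action sequence by much.

Hu, Huang, Mehta, and Hegde (2021) studied this problem for $K$ unrelated actions. They observed that the learner need not privatize all $K$ estimates, since it releases only the identity of a leader. They conjectured that privacy then adds $\Theta(\log(K)/\epsilon)$ to the regret, and Cesari and Colomboni (2026) proved this. In most decision problems, however, the actions are related to one another. This raises a more basic question: *which property of an action set determines the price of privacy?* We answer it in two settings.

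**(I) Combinatorial setting.** An action is a subset of $K$ components, such as a matching or a path, and its reward is the sum of the rewards of its components. Two general methods are available. One can add noise to every component, which costs a factor of $K$. One can also treat the actions as unrelated experts, which costs the diameter times $\log|\mathcal A|$. We will see that both guarantees can be polynomially loose on the same action set.

**(II) Lipschitz setting.** The learner knows only that one person can make the rewards of actions $a$ and $b$ differ by at most $d(a,b)$. The exponential mechanism uses just the largest of these sensitivities. We ask how much can be gained by using all of them.

### 1.1 Preview of Results

The Gaussian width of $\mathcal A\subseteq\{0,1\}^K$ is
$$w=w(\mathcal A):=\mathbb E\max_{a\in\mathcal A}\langle G,a\rangle,\qquad G\sim N(0,I_K).$$
Let $\mathcal R_\epsilon(T)$ and $\mathcal R_\infty(T)$ be the minimax regrets with and without privacy. Our main result is
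$$\mathcal R_\epsilon(T)=\Theta\left(\mathcal R_\infty(T)+\frac{w^2}{\epsilon}\right).\tag{1}$$
The constants are universal. The upper bound holds for all $T$. The lower bound holds once $\epsilon T$ exceeds a polynomial in $K$ and $|\mathcal A|$. For every $T\ge 8/\epsilon$, we determine the privacy term up to a factor of $\log\log|\mathcal A|=O(\log K)$.

When the reward coordinates are independent, our algorithm has regret
$$O\left(\min\left\{w\sqrt T,\ \frac{w^2}{\Delta_{\min}}\right\}+\frac{w^2}{\epsilon}\right).\tag{2}$$
For $K$ unrelated actions, $w^2\asymp\log K$, so (2) contains the rate conjectured by Hu et al. Our analysis also shows that their original algorithm attains that rate.

The main design element is the noise. In the privacy proof for a noisy maximum, the noise only has to be shifted in one direction for each possible winner. We construct a log-concave distribution that tolerates these shifts and is otherwise as concentrated as a Gaussian. The matching lower bound comes from Gaussian integration by parts along the direction of the output.

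These arguments also settle the offline problem. If one person can change every weight by at most one, the optimal error of private linear optimization over any $\mathcal A$ lies between $w^2/(20\epsilon)$ and $128w^2/\epsilon$.

In the Lipschitz setting, (1) holds with $\gamma_2(\mathcal A,\sqrt d)$ in place of $w$, once $\epsilon T$ is large enough. For the Hamming metric, the two quantities have the same order. Hence, on every subset of the cube, linear rewards have the same price of privacy as arbitrary Lipschitz rewards.

## 2 Problem Setting

### 2.1 Combinatorial and Lipschitz Settings

There is a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, a metric $d$ on it with diameter $\operatorname{diam}$, and a class $\mathcal F$ of reward functions.

- In the **combinatorial setting**, $\mathcal A\subseteq\{0,1\}^K$ and $d$ is the Hamming distance. The class $\mathcal F$ consists of the maps $a\mapsto\langle x,a\rangle$ with $x\in[-1,1]^K$, and we identify each map with its reward vector $x$.
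- In the **Lipschitz setting**, $d$ is arbitrary and $\mathcal F=\{f:|f(a)-f(b)|\le d(a,b)\text{ for all }a,b\}$.

In round $t$, the learner plays $J_t\in\mathcal A$ and then observes $f_t\in\mathcal F$. The functions $f_t$ are i.i.d. Unless stated otherwise, the coordinates of a reward vector may be dependent.

Fix an optimal action $a^*$ and let $\Delta(a)=\mathbb E[f_1(a^*)-f_1(a)]$. The regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Delta(J_t).$$
When $a^*$ is unique, we write $\Delta_{\min}=\min_{a\ne a^*}\Delta(a)$. Throughout, $c$ and $C$ denote positive universal constants.

### 2.2 Differentially Private Online Learning

We assume $\epsilon\in(0,1]$.

**Definition (Differential privacy).** A learner is $\epsilon$-DP if, for every $T$, replacing one function in a sequence from $\mathcal F^T$ changes the probability of any event about $(J_1,\dots,J_T)$ by a factor of at most $e^\epsilon$.

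Let $\mathcal R_\epsilon(T)$ be the infimum, over $\epsilon$-DP learners, of the worst-case regret over distributions on $\mathcal F$. Define $\mathcal R_\infty(T)$ in the same way without the privacy constraint.

**Definition (Price of privacy).** The price $\Pi$ is the infimum of all $P$ for which there is a finite $Q$ such that
$$\mathcal R_\epsilon(T)\le Q\sqrt T+P/\epsilon\qquad\text{for all }T\ge1,\ \epsilon\in(0,1].$$
The number $Q$ may depend arbitrarily on $\mathcal A$ and $\mathcal F$.

## 3 Background and Related Work

### 3.1 Learning with Unrelated Actions

**Non-private learning.** For $K$ actions, the minimax regret has order $\sqrt{T\log K}$. The optimal gap-dependent rate is $\log(K)/\Delta_{\min}$ (see Mourtada and Gaïffas, 2019).

**Private learning.** Hu et al. (2021) introduced RNM-FTNL, which applies Report Noisy Max (Dwork and Roth, 2014) in epochs of doubling length. They bounded its privacy term by $O(\log(K)\log(T)/\epsilon)$ and proved a lower bound of $\Omega(\log(K)/\epsilon)$. The online-to-offline reduction of Asi et al. (2023) loses the same factor of $\log T$. Hu and Mehta (2024) posed the gap as an open problem. Wu and Wang (2025) obtained $O(\log^2(K)/\epsilon)$. Cesari and Colomboni (2026) closed the gap by applying the exponential mechanism to a random prefix of each epoch. In our settings, their result gives $\Pi=O(\operatorname{diam}\cdot\log|\mathcal A|)$.

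### 3.2 Learning with Structured Actions

**Non-private learning.** Perturbed leaders are a standard tool for combinatorial actions (Kalai and Vempala, 2005), and Cohen and Hazan (2015) analyzed Gaussian perturbations. Exponential weights on nested partitions appear in Cesa-Bianchi and Lugosi (1999).

**Private learning.** Agarwal and Singh (2017) privatize the whole cumulative reward vector, at a cost that depends on the ambient dimension. The general offline tool is the exponential mechanism (McSherry and Talwar, 2007). Hladík and Tětek (2024) showed that, for the spanning trees of any graph, it is optimal up to a logarithmic factor. Our offline result gives constant-factor optimality for every set system. Chaining has also been used in private query release (Błasiok et al., 2019).

The closest mechanism to ours is the Gaussian objective perturbation of Neel et al. (2020). They also add one coordinate and shift the noise toward the winner. They obtain approximate privacy, with an error bound that depends on the dimension.

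We borrow several other ideas. Shaping noise by a convex body goes back to Hardt and Talwar (2010). Our density is built from the integrand of the Wills functional (Hadwiger, 1975), whose relation to width is due to McMullen (1991) and Vitale (1996). Our main lower bound is a fingerprinting argument in the spirit of Steinke and Ullman (2017). Its passage from sums to datasets resembles the reduction of Bhaskara et al. (2012). Our short-horizon lower bound chains information bounds, as in Asadi et al. (2018).

## 4 Optimal Private Algorithms

Both algorithms use the lazy and forgetful schedule of Hu et al. (2021). Epoch $s\ge0$ consists of rounds $2^s,\dots,2^{s+1}-1$. One action is played throughout an epoch, and it is chosen from the observations of the previous epoch only. Neither algorithm needs to know $T$.

### 4.1 Width-FTNL

Assume that $0\in\mathcal A$. This loses no generality: we may take the XOR of all actions with one fixed action and flip the signs of the corresponding rewards. Distances, gaps, and $w$ are unchanged. Write $|a|$ for the number of ones in $a$, and let
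$$D=\max_{a\in\mathcal A}|a|,\qquad H=\operatorname{conv}(\mathcal A\cup-\mathcal A)\times[-\sqrt D,\sqrt D]\subset\mathbb R^{K+1}.$$
Draw $(Z,R)\in\mathbb R^{K+1}\times[0,\infty)$ with density proportional to
$$\exp\left(-8wr-\tfrac12\operatorname{dist}(z,rH)^2\right),\tag{3}$$
where $\operatorname{dist}$ is Euclidean distance. With $\mathbf 1$ the all-ones vector, our noise is
$$\xi=Z_{1:K}+\frac{Z_{K+1}}{\sqrt D}\,\mathbf 1.\tag{4}$$

**Lemma 1.** *The vector $\xi$ has a density and mean zero. Moreover:*

*(a) $\mathbb E\max_{a\in\mathcal A}\langle\xi,a\rangle\le8w$.*

*(b) For every $a\in\mathcal A$, $u\ge0$, and Borel set $E$,*
$$\mathbb P\{\xi\in E+u(2a-\mathbf 1)\}\ge e^{-16wu}\,\mathbb P\{\xi\in E\}.$$

*Proof sketch.* A shift along a point of $H$ can be absorbed by increasing $r$, which gives (b). For (a), the integral of $\exp(-\frac12\operatorname{dist}(z,rH)^2)$ over $z$ is log-concave in $r$. Its logarithmic derivative at zero is the Gaussian width of $H$, which is at most $4w$. The factor $e^{-8wr}$ therefore keeps $R$ at order $1/w$. See Appendix B.1. ∎

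> **Algorithm 1: Width-FTNL**
>
> **Input:** $\mathcal A\subseteq\{0,1\}^K$ and $\epsilon$. Initialize $J$ to any action.
>
> For $s=0,1,2,\dots$:
> 1. Play $J$ throughout epoch $s$, and let $S$ be the sum of this epoch's reward vectors.
> 2. Draw a fresh $\xi$ according to (3) and (4).
> 3. Set $J\leftarrow\arg\max_{a\in\mathcal A}\langle S+(32w/\epsilon)\xi,\ a\rangle$, and discard $S$.

**Theorem 2.** *Algorithm 1 is $\epsilon$-DP.*

*Proof sketch.* For binary vectors, $\langle2a-\mathbf 1,a-b\rangle=d(a,b)$. A shift along $2a-\mathbf 1$ thus protects the lead of $a$ against any bounded change in $S$. Lemma 1(b) bounds the cost of this shift. See Appendix B.2. ∎

**Theorem 3.** *For every $T$ and every reward distribution, Algorithm 1 has regret at most $C(\mathcal R_\infty(T)+w^2/\epsilon)$. If the reward coordinates are independent, its regret satisfies (2), where the gap-dependent branch requires a unique optimal action.*

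*Proof sketch.* Bounding each epoch separately would cost $w^2/\epsilon$ per epoch. Instead, we charge the regret of an epoch to the increase of one monotone function, whose total increase is $O(w^2/\epsilon)$. What remains is sampling error, which does not involve $\epsilon$. See Appendix C. ∎

**Remarks for Algorithm 1.** (a) Privacy holds if $w$ is replaced, in both (3) and step 3, by any positive number. For the regret bound, an upper estimate within a constant factor suffices.

(b) The density (3) is log-concave, and it can be evaluated by convex optimization given a linear optimization oracle for $\mathcal A$ (Grötschel et al., 1988). Standard samplers therefore approximate it to total variation $\delta$ in time polynomial in $K$ and $\log(1/\delta)$ (Lovász and Vempala, 2007). Appendix B.3 shows how to keep pure privacy under approximate sampling.

(c) The regret analysis applies to any noise distribution. For $K$ unrelated actions with Laplace noise of scale $O(1/\epsilon)$, it shows that RNM-FTNL itself has regret $O(\log(K)/\min\{\Delta_{\min},\epsilon\})$ on independent Bernoulli rewards.

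### 4.2 Chained-FTNL

An *admissible sequence* consists of successively finer partitions $\mathcal P_n$ of $\mathcal A$ with $|\mathcal P_0|=1$ and $|\mathcal P_n|\le2^{2^n}$. Let $P_n(a)$ be the cell that contains $a$. Talagrand's functional for the metric $\sqrt d$ is
$$\gamma=\gamma_2(\mathcal A,\sqrt d):=\min_{(\mathcal P_n)}\ \max_{a\in\mathcal A}\sum_{n\ge0}2^{n/2}\sqrt{\operatorname{diam}P_n(a)}.$$
Fix a minimizing sequence and view it as a tree whose leaves are singletons. Give an internal node $P$ at depth $n$ the temperature
$$\tau_P=\frac{2\gamma}{\epsilon}\,2^{-n/2}\sqrt{\operatorname{diam}P}.$$

> **Algorithm 2: Chained-FTNL**
>
> **Input:** $(\mathcal A,d)$ and $\epsilon$. Initialize $J$ to any action.
>
> For $s=0,1,2,\dots$:
> 1. Play $J$ throughout epoch $s$, and let $S$ be the sum of this epoch's reward functions.
> 2. Set $V_{\{a\}}=S(a)$ at the leaves. At each internal node $P$, let $e^{V_P/\tau_P}$ be the average of $e^{V_{P'}/\tau_P}$ over its children $P'$.
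> 3. Descend from the root, moving from $P$ to a child $P'$ with probability proportional to $e^{V_{P'}/\tau_P}$. Let $J$ be the leaf reached.

**Theorem 4.** *Algorithm 2 is $\epsilon$-DP. For every $T$ and every distribution of Lipschitz rewards, its regret is at most $C(\mathcal R_\infty(T)+\gamma^2/\epsilon)$.*

*Proof sketch.* At each node, both the privacy loss and the loss in reward are proportional to $2^{n/2}\sqrt{\operatorname{diam}P}$. The definition of $\gamma$ bounds their sums along every path. See Appendix C.4. ∎

## 5 Matching Lower Bounds

We first show that neither algorithm can be improved on any action set.

**Theorem 5.** *For each problem in either setting, there is a number $n_0$, independent of $\epsilon$, such that for all $T\ge n_0/\epsilon$:*

*(a) In the combinatorial setting, $\mathcal R_\epsilon(T)\ge w^2/(40\epsilon)$. Here $n_0$ is polynomial in $K$ and $|\mathcal A|$.*

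*(b) In the Lipschitz setting, $\mathcal R_\epsilon(T)\ge c\gamma^2/\epsilon$.*

*Proof sketch.* Let the cumulative mean reward vector be $\sigma G$. The best action earns $\sigma w$ on average. By integration by parts, a private learner earns only $O(\epsilon\sigma^2)$, and we take $\sigma\asymp w/\epsilon$. The learner sees individual rewards, so we also randomize how the mean is split among them. For (b), we pass to an ultrametric subset. See Appendix D.1. ∎

**Corollary 6.** *In the combinatorial setting, $\Pi\asymp w^2$. In the Lipschitz setting, $\Pi\asymp\gamma_2(\mathcal A,\sqrt d)^2$.*

*Proof.* For a fixed problem, $\mathcal R_\infty(T)=O(\sqrt T)$, so Theorems 3 and 4 give the upper bounds. For the lower bounds, take $T=\lceil n_0/\epsilon\rceil$ in Theorem 5 and let $\epsilon\to0$. Then $\sqrt T=o(1/\epsilon)$. ∎

Theorem 5 uses dependent coordinates and a long horizon. Both can be avoided at a small cost.

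**Theorem 7.** *In the combinatorial setting, let $B\subseteq\mathcal A$ with $|B|\ge2$, and let $T\ge8\log_2|B|/\epsilon$. For every $\epsilon$-DP learner, there is an $a\in B$ with the following property. If the reward coordinates are independent signs with mean vector $a-\frac12\mathbf 1$, then*
$$\mathcal R(T)\ge\frac{c\,w(B)^2}{\epsilon\,(1+\log_2\log_2|B|)}.$$

*Proof sketch.* After $2^k/\epsilon$ rounds, the learner has revealed $O(2^k)$ nats about the best action. Its actions at these times form a chain of approximations, and this chain bounds the Gaussian width. See Appendix D.2. ∎

**Corollary 8.** *For $T\ge8/\epsilon$, let $w_T=\max\{w(B):B\subseteq\mathcal A,\ |B|\le2^{\epsilon T/8}\}$. Then*
$$c\left(\mathcal R_\infty(T)+\frac{w_T^2}{\epsilon(1+\log_2\log_2|\mathcal A|)}\right)\le\mathcal R_\epsilon(T)\le C\left(\mathcal R_\infty(T)+\frac{w_T^2}{\epsilon}\right).$$

The proof is in Appendix D.3. If all actions have the same cardinality, the map $x\mapsto(x+\mathbf 1)/2$ transfers the combinatorial lower bounds to rewards in $[0,1]^K$.

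Finally, consider the offline problem. A mechanism receives weights $S\in\mathbb R^K$ and returns $A\in\mathcal A$. Its error is
$$\sup_S\ \mathbb E\Big[\max_a\langle S,a\rangle-\langle S,A\rangle\Big].$$
It must be $\epsilon$-DP for all pairs of inputs with $\|S-S'\|_\infty\le1$.

**Theorem 9.** *For every $\mathcal A\subseteq\{0,1\}^K$, the optimal offline error lies between $w^2/(20\epsilon)$ and $128w^2/\epsilon$.*

The proof is in Appendix D.4.

## 6 Examples

The table compares the price of privacy with the two general guarantees from Section 1, up to constants. Laplace noise on every component has scale $K/\epsilon$, so its standard guarantee is at least of order $Kw/\epsilon$.

| Action set | Price $w^2$ | $\operatorname{diam}\cdot\log\lvert\mathcal A\rvert$ | $Kw$ |
|---|---|---|---|
| $K$ unrelated actions | $\log K$ | $\log K$ | $K\sqrt{\log K}$ |
| Subsets of size $m\le K/2$ | $m^2\log(K/m)$ | $m^2\log(K/m)$ | $Km\sqrt{\log(K/m)}$ |
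| Perfect matchings of the complete graph on $n$ vertices | $n^2\log n$ | $n^2\log n$ | $n^3\sqrt{\log n}$ |
| Intervals of $[K]$ | $K$ | $K\log K$ | $K^{3/2}$ |
| Monotone subsets of an $n\times n$ grid | at most $n^2\log^2n$ | $n^3$ | at least $n^3$ |

The last row describes monotone decision rules on two ordered features. There are at most $4^k$ monotone subsets of a coarse $k\times k$ grid, and they approximate every action within Hamming distance $O(n^2/k)$. Chaining over dyadic $k$ gives $w=O(n\log n)$. Both general guarantees are therefore loose by a factor of nearly $n$.

## 7 Conclusion

The factor $\log K$ in private learning with $K$ actions is a special case of a squared Gaussian width. This quantity gives the price of pure privacy for every combinatorial action set, and its metric counterpart does so for every finite metric space. The lazy and forgetful schedule loses only a constant factor in both settings.

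Three questions remain. First, our bounds differ by a factor of $\log\log|\mathcal A|$ at short horizons, and the privacy terms for independent coordinates differ by the same factor. Second, we have not characterized the price of approximate privacy. Third, the corresponding characterization under semi-bandit feedback is open.

# APPENDIX

Appendix A lists the facts we use. Appendix B analyzes the noise and proves privacy. Appendix C proves the regret upper bounds, and Appendix D proves the results of Section 5.

## A Useful facts

**Fact 1 (Prékopa, 1973).** Integrating a log-concave function over some of its variables gives a log-concave function of the others.

**Fact 2 (Gaussian inequalities).** Let $G$ be a standard Gaussian vector.

(a) $\mathbb E\max\{\langle G,a\rangle,\langle G,b\rangle\}=\|a-b\|_2/\sqrt{2\pi}$. Hence $D\le\operatorname{diam}\le2\pi w^2$ in the combinatorial setting.

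(b) An $L$-Lipschitz function of $G$ has variance at most $L^2$.

(c) (Sudakov.) If the points of $B$ have pairwise Euclidean distances at least $\delta$, then $w(B)\ge c\delta\sqrt{\ln|B|}$.

**Fact 3 (Majorizing measures; Talagrand, 1987, 2014).** For every finite $X\subset\mathbb R^m$, we have $\mathbb E\max_{x\in X}\langle G,x\rangle\asymp\gamma_2(X,\|\cdot\|_2)$.

**Fact 4 (Talagrand, 1987; see Mendel and Naor, 2013).** Every finite metric space $(X,\delta)$ has a subset $B$, with an ultrametric $\delta'$ on $B$, such that $\delta'\le\delta\le C\delta'$ on $B$ and $\gamma_2(B,\delta)\ge c\,\gamma_2(X,\delta)$.

**Fact 5.** Every finite ultrametric space embeds isometrically in Euclidean space.

## B Proofs for the noise and for privacy

### B.1 Proof of Lemma 1

Write $\|y\|_H=\max_{h\in H}\langle y,h\rangle$. For a standard Gaussian $G\in\mathbb R^{K+1}$, let $\omega=\mathbb E\|G\|_H$. Since $0\in\mathcal A$, Fact 2(a) gives
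$$\omega=\mathbb E\max_a|\langle G_{1:K},a\rangle|+\sqrt{2D/\pi}\le2w+2w=4w.$$

**Step 1: the normalizing function.** By the minimax theorem,
$$\tfrac12\operatorname{dist}(z,rH)^2=\max_y\left\{\langle y,z\rangle-r\|y\|_H-\tfrac12\|y\|_2^2\right\}.$$
The unique maximizer is $y_r(z)=z-\operatorname{proj}_{rH}(z)$. The left side is therefore jointly convex in $(z,r)$. By Danskin's theorem, its derivative in $r$ is $-\|y_r(z)\|_H$.

Define
$$m(r)=\int\exp\left(-\tfrac12\operatorname{dist}(z,rH)^2\right)dz.$$
We have $\|y_r(z)\|_2\le\|z\|_2$ and $\operatorname{dist}(z,rH)\ge\|z\|_2-r\sqrt{2D}$, so we may differentiate under the integral. This gives
$$(\ln m)'(r)=\mathbb E\big[\|y_r(Z)\|_H\mid R=r\big].$$
At $r=0$, the right derivative equals $\omega$. By Fact 1, $\ln m$ is concave. Hence
$$\mathbb E\big[\|y_r(Z)\|_H\mid R=r\big]=(\ln m)'(r)\le4w\qquad\text{for all }r\ge0.\tag{5}$$
In particular, (3) is integrable.

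**Step 2: part (a).** The density of $R$ is proportional to $e^{-8wr}m(r)$. By (5), its logarithmic derivative is at most $-4w$, so $\mathbb ER\le1/(4w)$.

Every $h\in H$ satisfies $\|h\|_H\le2D$. Writing $Z=y_R(Z)+\operatorname{proj}_{RH}(Z)$, we get
$$\mathbb E\|Z\|_H\le4w+2D\,\mathbb ER\le(4+\pi)w.$$
Finally, $\langle\xi,a\rangle=\langle Z,(a,|a|/\sqrt D)\rangle$, and $(a,|a|/\sqrt D)\in H$. This proves (a).

Since $H=-H$, the vector $Z$ is symmetric, so $\mathbb E\xi=0$. The map (4) is linear and onto, so $\xi$ has a density.

**Step 3: part (b).** For $h\in H$ and $v\ge0$, convexity gives $rH+vh\subseteq(r+v)H$. Therefore
$$\operatorname{dist}(z+vh,(r+v)H)\le\operatorname{dist}(z,rH).$$
Let $p$ be the density of $Z$. Restrict the integral defining $p(z+vh)$ to $r\ge v$ and substitute $r+v$ for $r$. This gives
$$p(z+vh)\ge e^{-8wv}p(z).$$
Take $h=(a,-\sqrt D/2)$ and $v=2u$. By (4), adding $vh$ to $Z$ adds exactly $u(2a-\mathbf 1)$ to $\xi$. This proves (b). ∎

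### B.2 Proof of Theorem 2

Fix $\sigma>0$. Let $E_a(S)$ be the set of $\xi$ for which $a$ maximizes $\langle S+\sigma\xi,\cdot\rangle$. Ties have probability zero.

Suppose $\|S-S'\|_\infty\le u$ and $\xi\in E_a(S)$. For every $b\in\mathcal A$,
$$\langle S'+\sigma\xi+u(2a-\mathbf 1),\,a-b\rangle\ge\langle S+\sigma\xi,a-b\rangle-u\,d(a,b)+u\,d(a,b)\ge0.$$
Thus $E_a(S)+(u/\sigma)(2a-\mathbf 1)\subseteq E_a(S')$. Lemma 1(b) yields
$$\mathbb P\{\xi\in E_a(S')\}\ge e^{-16wu/\sigma}\,\mathbb P\{\xi\in E_a(S)\}.\tag{6}$$

For a fixed reward sequence, the selections made in different epochs are independent. Replacing one reward vector changes the sum of only one epoch, by at most $u=2$ in each coordinate. With $\sigma=32w/\epsilon$, inequality (6) proves the theorem. ∎

### B.3 Approximate sampling

At the end of epoch $s$, with probability $\eta=4^{-s}$, choose a maximizer of $\langle x,\cdot\rangle$ for a uniformly random sign vector $x$. Otherwise, make the usual selection. The vector $x=2a-\mathbf 1$ has $a$ as its unique maximizer, so every action now has probability at least $\eta2^{-K}$.

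Suppose $\xi$ is sampled within total variation $\epsilon\eta2^{-K}/8$. Each selection probability is then within a factor $1\pm\epsilon/8$ of its value under exact sampling. The resulting algorithm is $2\epsilon$-DP. The two changes together add $O(\sum_s2^s4^{-s}\operatorname{diam})=O(w^2)$ to the regret.

## C Proofs of the regret upper bounds

### C.1 Summing over epochs

We extend functions on $\mathcal A$ linearly to distributions $q$ on $\mathcal A$. Consider any learner that follows the schedule of Section 4 and draws its next action from a maximizer of $S(q)-\Omega(q)$. Here $\Omega$ is a continuous function. It may be random, provided it is independent of the rewards and has the same law in every epoch. Define
$$\Gamma=\mathbb E\Big[\Omega(\delta_{a^*})-\min_q\Omega(q)\Big].$$
For a sum $S$ of $n$ rewards, define
$$N_n(a)=S(a)-S(a^*)+n\Delta(a),\qquad Y_n=\max_a\left\{|N_n(a)|-\tfrac n4\Delta(a)\right\}\ge0.$$
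Below, $\sum_n$ runs over the powers of two with $1\le n\le T/2$.

The next lemma plays the role of the softmax potential of Cesari and Colomboni (2026). It applies to any $\Omega$ and needs no random prefix.

**Lemma 10.** $\mathcal R(T)\le\operatorname{diam}+16\Gamma+16\sum_n\mathbb EY_n$.

*Proof.* Let $\varphi(t)=\min_q\{t\Delta(q)+\Omega(q)\}$. This function is nondecreasing, and it lies between $\min\Omega$ and $\Omega(\delta_{a^*})$.

The distribution $\hat q$ selected from $n$ samples minimizes $n\Delta(q)-N_n(q)+\Omega(q)$. Since $|N_n(q)|\le\frac n4\Delta(q)+Y_n$ for every $q$,
$$\tfrac{3n}4\Delta(\hat q)+\Omega(\hat q)\le\varphi(5n/4)+2Y_n\le\varphi(2n)+2Y_n.$$
By the definition of $\varphi$, we also have $\frac n2\Delta(\hat q)+\Omega(\hat q)\ge\varphi(n/2)$. Subtracting and multiplying by eight gives
$$2n\,\Delta(\hat q)\le8\big(\varphi(2n)-\varphi(n/2)\big)+16Y_n.$$
The selected action is played at most $2n$ times. Take expectations and sum over $n$. Each increment of $\mathbb E\varphi$ is counted at most twice, so these terms total at most $16\Gamma$. The first round costs at most $\operatorname{diam}$. ∎

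### C.2 The sampling error

**Lemma 11.** *In both settings, $\sum_n\mathbb EY_n\le160\,\mathcal R_\infty(T)$. In the combinatorial setting with independent coordinates,*
$$\sum_n\mathbb EY_n\le C\min\{w\sqrt T,\ w^2/\Delta_{\min}\}.$$

*Proof.* **General rewards.** For independent uniform signs $\eta_i$, let
$$\rho(n)=\sup_{f_1,\dots,f_n\in\mathcal F}\mathbb E\max_a\sum_{i=1}^n\eta_if_i(a).$$
Since $N_n(a^*)=0$, we have $Y_n\le\max N_n+\max(-N_n)$. Symmetrization then gives $\mathbb EY_n\le4\rho(n)$.

The function $\rho$ is nondecreasing because $0\in\mathcal F$. Now repeat each $f_i$ exactly $k$ times. Jensen's inequality and Khintchine's bound $\mathbb E|\eta_1+\dots+\eta_k|\ge\sqrt{k/2}$ give
$$\rho(kn)\ge\sqrt{k/2}\,\rho(n).$$
Taking $k=\lfloor T/n\rfloor$ shows that $\rho(n)\le2\sqrt{n/T}\rho(T)$. Therefore $\sum_n\mathbb EY_n\le20\rho(T)$.

It remains to show that $\mathcal R_\infty(T)\ge\rho(T)/8$. Fix $f_1,\dots,f_{8T}\in\mathcal F$, draw hidden signs $\eta_i$, and let each reward be $\eta_If_I$ for a uniform index $I$. Even if the indices are revealed, the learner sees at most $T$ signs, and the other signs remain centered. Its expected reward in any round is thus at most $\rho(T)/(8T)$. For a suitable choice of the $f_i$, the expected optimal reward is arbitrarily close to $\rho(8T)/(8T)\ge2\rho(T)/(8T)$. Summing the difference over $T$ rounds proves the claim.

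**Independent coordinates.** Let $X\in[-1,1]$, and let $X'$ be an independent copy. Let $\eta$ be a uniform sign and $g\sim N(0,1)$. In the convex order,
$$X-\mathbb EX\ \preceq\ X-X'\ \preceq\ 2\eta\ \preceq\ \sqrt{2\pi}\,g.$$
The variable $Y_n$ is a convex function of the centered reward coordinates. Replacing them one at a time gives
$$\mathbb EY_n\le\mathbb E\max_a\left\{\sqrt{2\pi n}\,|\langle G,a-a^*\rangle|-\tfrac n4\Delta(a)\right\}.$$

Let $M=\max_a|\langle G,a-a^*\rangle|$. Then $\mathbb EM\le2w$, which gives $\sum_n\mathbb EY_n\le Cw\sqrt T$.

If $a^*$ is unique, then
$$\mathbb EY_n\le\mathbb E\left(\sqrt{2\pi n}\,M-n\Delta_{\min}/4\right)_+.$$
The positive part vanishes unless $\sqrt n\le4\sqrt{2\pi}M/\Delta_{\min}$. Summing the geometric series gives $\sum_n\mathbb EY_n\le C\,\mathbb EM^2/\Delta_{\min}$. By Fact 2, $\mathbb EM^2\le4w^2+\operatorname{diam}\le11w^2$. ∎

### C.3 Proof of Theorem 3

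Algorithm 1 corresponds to $\Omega(q)=-(32w/\epsilon)\sum_aq(a)\langle\xi,a\rangle$. By Lemma 1, $\Gamma\le256w^2/\epsilon$. Also, $\operatorname{diam}\le2\pi w^2/\epsilon$. Now apply Lemmas 10 and 11. ∎

### C.4 Proof of Theorem 4

**Privacy.** Replacing one reward adds a $2$-Lipschitz function $g$ to the sum of one epoch. Each value $V_{P'}$ is monotone in $S$ and commutes with adding constants. For every child $P'$ of $P$, the change in $V_{P'}$ therefore lies in $[\min_Pg,\max_Pg]$. This interval has length at most $2\operatorname{diam}P$.

The log-probability of a move from a node $P$ at depth $n$ thus changes by at most
$$\frac{2\operatorname{diam}P}{\tau_P}=\frac{\epsilon}{\gamma}\,2^{n/2}\sqrt{\operatorname{diam}P}.$$
Along any path, these terms sum to at most $\epsilon$. The selections in other epochs are unaffected.

**Regret.** Apply the Gibbs variational principle from the leaves upward. It shows that the law of the selected leaf maximizes $S(q)-\Omega(q)$, where
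$$\Omega(q)=\sum_{P\text{ internal}}q(P)\,\tau_P\,\mathrm{KL}(q_P\,\|\,\text{uniform}).$$
Here $q_P$ is the conditional law of the child of $P$. A node at depth $n$ has at most $2^{2^{n+1}}$ children, so
$$0\le\Omega(q)\le\max_a\sum_n\tau_{P_n(a)}\,2^{n+1}\ln2\le\frac{3\gamma^2}{\epsilon}.$$
Also, $\operatorname{diam}\le\gamma^2$. Now apply Lemmas 10 and 11. ∎

## D Proofs of the lower bounds

### D.1 Proof of Theorem 5

Both parts follow from one lemma. In both settings, $\mathcal F$ is symmetric and contains $0$.

**Lemma 12.** *Let $g_1,\dots,g_m\in\mathcal F$, and suppose that $k_a:=\sum_jg_j(a)g_j\in\mathcal F$ for every $a\in\mathcal A$. Let $F=\sum_jG_jg_j$ and $W=\mathbb E\max_aF(a)>0$. Then there is an $n_0$, independent of $\epsilon$, such that $\mathcal R_\epsilon(T)\ge W^2/(40\epsilon)$ for all $T\ge n_0/\epsilon$.*

*Proof.* **Step 1: a random reward distribution.** Set
$$\sigma=\frac W{10\epsilon},\qquad\tau=\frac{\sqrt{2\ln|\mathcal A|}}\epsilon.$$
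Let $(G'_a)_{a\in\mathcal A}$ be further independent standard Gaussians. Define a vector $u$, indexed by the disjoint union of $\mathcal A$ and $[m]$, by
$$u_a=\tau G'_a,\qquad u_j=\sigma G_j-\sum_au_ag_j(a).$$
These coefficients satisfy $\sum_au_ak_a+\sum_ju_jg_j=\sigma F$.

Let $\bar u=u/\max\{T,\|u\|_1\}$. The distribution $P_u$ puts mass $|\bar u_a|$ on $\operatorname{sign}(u_a)k_a$, mass $|\bar u_j|$ on $\operatorname{sign}(u_j)g_j$, and the remaining mass on $0$. Its mean is $\kappa\sigma F/T$, where $\kappa=\min\{1,T/\|u\|_1\}$.

Radial projection onto a norm ball is $2$-Lipschitz, so
$$\mathrm{TV}(P_u,P_{u'})\le\|\bar u-\bar u'\|_1\le\frac{2\|u-u'\|_1}T.$$

**Step 2: using privacy.** Fix an $\epsilon$-DP learner. Let $A$ be its action in a uniformly random round, and let $p_a(u)=\mathbb P\{A=a\mid u\}$.

As a function of one round's reward, the probability that $A=a$ varies by a factor of at most $e^\epsilon$. Changing the law of that reward from $P_u$ to $P_{u'}$ therefore multiplies this probability by at most $1+(e^\epsilon-1)\mathrm{TV}(P_u,P_{u'})$. Doing so for all $T$ rounds, and using $e^\epsilon-1\le2\epsilon$, gives
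$$p_a(u')\le e^{4\epsilon\|u-u'\|_1}p_a(u).\tag{7}$$
In particular, $p_a$ is Lipschitz.

**Step 3: integration by parts.** Fix $a$. Increase each $G_j$ at rate $g_j(a)/\sigma$, and increase $G'_a$ at rate $1/\tau$. Then $u_a$ increases at rate one, and every other coordinate of $u$ stays fixed. Gaussian integration by parts in this direction, together with (7), gives
$$\mathbb E\left[p_a(u)\left(\frac{F(a)}\sigma+\frac{G'_a}\tau\right)\right]=\mathbb E\,\frac{\partial p_a}{\partial u_a}\le4\epsilon\,\mathbb Ep_a(u).$$
Sum over $a$ and use $\mathbb E\max_a(-G'_a)\le\sqrt{2\ln|\mathcal A|}=\epsilon\tau$. We obtain
$$\mathbb EF(A)\le5\epsilon\sigma=W/2.$$

**Step 4: the regret.** Let $\operatorname{osc}F=\max F-\min F$. Since $1-\kappa\le\|u\|_1/T$, the regret averaged over $u$ is
$$\sigma\,\mathbb E\big[\kappa(\max F-F(A))\big]\ge\sigma\left(\frac W2-\frac{\mathbb E[\|u\|_1\operatorname{osc}F]}T\right).$$
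The joint law of $(\epsilon u,F)$ does not depend on $\epsilon$. Set
$$n_0=\frac{4\,\mathbb E[\|\epsilon u\|_1\operatorname{osc}F]}{W}.$$
For $T\ge n_0/\epsilon$, the average regret is at least $\sigma W/4=W^2/(40\epsilon)$. ∎

**Proof of Theorem 5(a).** Take $g_j(a)=a_j$. Then $k_a=\langle a,\cdot\rangle\in\mathcal F$ and $W=w$. By Fact 2, $\mathbb E(\operatorname{osc}F)^2\le Cw^2$. The Cauchy–Schwarz inequality then gives
$$n_0\le C\left(\big(|\mathcal A|+K\sqrt{|\mathcal A|}\big)\sqrt{\ln|\mathcal A|}+Kw\right).$$
Since $w\le K$, this is polynomial in $K$ and $|\mathcal A|$. ∎

**Proof of Theorem 5(b).** Apply Fact 4 to $(\mathcal A,\sqrt d)$, obtaining $B$ and $\delta'$. The square $d'=(\delta')^2$ is again an ultrametric, and $d'\le d$ on $B$.

By Fact 5, there is a map $\psi:B\to\mathbb R^m$ with $\|\psi(a)-\psi(b)\|_2^2=d'(a,b)$ and $\psi(b_0)=0$ for some $b_0\in B$. Let $g_j$ be its coordinates. Replacing each $g_j$ by $N^2$ copies of $g_j/N$ preserves inner products, so we may assume that every $g_j$ is $1$-Lipschitz. Each function
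$$k_a(b)=\langle\psi(a),\psi(b)\rangle=\tfrac12\big(d'(a,b_0)+d'(b,b_0)-d'(a,b)\big)$$
is also $1$-Lipschitz. By Facts 3 and 4, $W\ge c\gamma$. Lemma 12 now gives the lower bound for the action space $B$.

To pass from $B$ to $\mathcal A$, let $b(a)$ be a point of $B$ nearest to $a$. For a $1$-Lipschitz function $f$ on $B$, define
$$\tilde f(a)=\min_{b\in B}\{f(b)+d(a,b)\},\qquad\hat f(a)=\tfrac12\big(\tilde f(a)-d(a,B)\big).$$
The function $\hat f$ is $1$-Lipschitz on $\mathcal A$ and equals $f/2$ on $B$. Moreover, $\hat f(a)\le f(b(a))/2$ for every $a$.

Given an $\epsilon$-DP learner for $\mathcal A$, run it on the functions $\hat f_t$ and play $b(J_t)$. This is an $\epsilon$-DP learner for $B$ with at most twice the regret. ∎

### D.2 Proof of Theorem 7

We first record an information bound. Suppose that the conditional law of a random vector $U$ given $G$ is at most $e^L\nu$, for a fixed probability measure $\nu$. Then, for all $\theta>0$,
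$$\mathbb E\exp\left(\theta\langle G,U\rangle-\tfrac12\theta^2\|U\|_2^2\right)\le e^L.$$
Applying Jensen's inequality and optimizing over $\theta$ gives
$$\mathbb E\langle G,U\rangle\le\sqrt{2L\,\mathbb E\|U\|_2^2}.\tag{8}$$

Let $A^*=\arg\max_{a\in B}\langle G,a\rangle$. Run the learner on independent signs with mean vector $A^*-\frac12\mathbf 1$. The gap of an action $a$ is then $d(A^*,a)/2$.

Set $m=\lceil1/\epsilon\rceil$ and $k_0=\lceil\log_2\log_2|B|\rceil$. Then $\epsilon m\le2$ and $2^{k_0+1}m\le T$. For $0\le k\le k_0$, let $I_k$ be the action in a uniformly random round from the interval $((2^k-1)m,\ (2^{k+1}-1)m]$. Write $D_k=\mathbb Ed(A^*,I_k)$. The regret averaged over $G$ is at least
$$\frac m2\sum_{k=0}^{k_0}2^kD_k.\tag{9}$$

Let $I_{-1}$ be a copy of $I_0$ that is independent of everything else. Since $\mathbb E\langle G,I_{-1}\rangle=0$,
$$w(B)=\sum_{k=0}^{k_0}\mathbb E\langle G,I_k-I_{k-1}\rangle+\mathbb E\langle G,A^*-I_{k_0}\rangle.$$
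By group privacy, the law of the first $t$ actions on any input is at most $e^{\epsilon t}$ times their law on any other input. We can therefore apply (8) to each term.

- For $k\ge1$, take $L=2^{k+2}$. The second moment is at most $D_k+D_{k-1}$.
- For $k=0$, take $L=2$. Group privacy gives $\mathbb Ed(A^*,I_{-1})\le e^2D_0$, so the second moment is at most $(1+e^2)D_0$.
- For the last term, take $L=\ln|B|+2^{k_0+2}\le5\cdot2^{k_0}$. The second moment is $D_{k_0}$.

Summing these bounds and applying the Cauchy–Schwarz inequality gives
$$w(B)\le C\sum_{k=0}^{k_0}\sqrt{2^kD_k}\le C\sqrt{(k_0+1)\sum_{k=0}^{k_0}2^kD_k}.$$
Combining this with (9) proves the theorem. ∎

### D.3 Proof of Corollary 8

The lower bound follows from Theorem 7 and from $\mathcal R_\epsilon(T)\ge\mathcal R_\infty(T)$. If $|\mathcal A|\le2^{\epsilon T/8}$, the upper bound is Theorem 3.

Otherwise, build $B\subseteq\mathcal A$ by repeatedly adding a point farthest from the current set, until $|B|=\lfloor2^{\epsilon T/8}\rfloor$. Let $r$ be the smallest distance between two points of $B$. Every action is within distance $r$ of $B$, so restricting play to $B$ costs at most $Tr$. By Fact 2(c), $w(B)^2\ge c\,r\epsilon T$. Hence $Tr\le Cw_T^2/\epsilon$.

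Now run Algorithm 1 on $B$. Its privacy term is at most $Cw_T^2/\epsilon$. Restricting the actions cannot increase $\rho(T)$, so the proof of Lemma 11 still bounds its sampling error by $C\mathcal R_\infty(T)$. ∎

### D.4 Proof of Theorem 9

**Upper bound.** Return a maximizer of $\langle S+\sigma\xi,\cdot\rangle$ with $\sigma=16w/\epsilon$. Inequality (6) with $u=1$ gives privacy. Since $\mathbb E\xi=0$, the error is at most
$$\sigma\,\mathbb E\max_a\langle\xi,a\rangle\le128w^2/\epsilon.$$

**Lower bound.** Assume again that $0\in\mathcal A$. Consider an $\epsilon$-DP mechanism with output probabilities $p_a(S)$ and error $\mathcal E$. Let $S=\sigma G$ with $\sigma=w/(2\epsilon)$.

Privacy gives $p_a(S+a)\le e^\epsilon p_a(S)$. Take expectations, translate the Gaussian on the left, and sum over $a$. This yields
$$\mathbb E\exp\left(\frac{\langle S,A\rangle}{\sigma^2}-\frac{|A|}{2\sigma^2}\right)\le e^\epsilon.$$
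By Jensen's inequality, $\mathbb E\langle S,A\rangle\le\epsilon\sigma^2+D/2$. Hence
$$\mathcal E\ge\sigma w-\epsilon\sigma^2-\frac D2=\frac{w^2}{4\epsilon}-\frac D2.$$

Next, take $b\in\mathcal A$ with $|b|=D$. The inputs $-\frac12\mathbf 1$ and $b-\frac12\mathbf 1$ are neighbors. On these inputs, an action $a$ has errors $|a|/2$ and $d(a,b)/2$, which sum to at least $D/2$. Privacy therefore gives $(1+e^\epsilon)\mathcal E\ge D/2$, so $4\mathcal E\ge D/2$.

Adding the two bounds gives $5\mathcal E\ge w^2/(4\epsilon)$. ∎
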